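\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\grav}{\mathrm{g}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
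\DeclareMathOperator*{\argmin}{argmin}

\title{Maximal Safe Sets for Collision Avoidance between Two Convex Regions:\\
When One Separating Hyperplane Is Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask from which states a convex robot with bounded inputs can still avoid one convex obstacle.
Keeping the robot behind a fixed supporting hyperplane of the obstacle is a common simplification, usually regarded as conservative.
We prove that the best such hyperplane loses at most a clearance $\rho$, the \emph{rebound}, which depends only on the robot.
The rebound is zero for vehicles of fixed footprint that can continue straight, and for forward-driving rectangular cars whose half-width is at most their turning radius.
For these systems, a maximization over one unit vector gives the maximal safe set for every convex obstacle.
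For second-order point robots, the ability to accelerate parallel to the velocity is necessary and sufficient for exactness on all horizons.
We also solve the minimum-distance pursuit--evasion game between two double integrators with arbitrary non-rotating convex shapes and convex input sets, when the pursuer's input set lies in the interior of the evader's.
A constant acceleration is optimal among all causal strategies, and a control barrier function QP with one barrier constraint and a stored normal is feasible and safe on the entire maximal safe set.
For a quadrotor with a non-rotating footprint, norm-bounded body rates, and thrust-to-weight ratio at least two, the formula is exact at level attitude.
Its worst-case error over all speeds and convex obstacles is cubic in the tilt angle, for tilts up to $90^\circ$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A robot with bounded inputs may be far from an obstacle and already unable to avoid it.
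A control barrier function (CBF) \cite{ames} for collision avoidance must exclude such states, or its quadratic program (CBF-QP) becomes infeasible.
To be non-conservative, it must exclude no others.
Recent methods remove the conservatism that comes from overapproximating convex shapes.
However, they handle input bounds by assuming feasibility or by reserving room for a prescribed braking maneuver.
The maximal safe set is normally obtained by solving a Hamilton--Jacobi equation on the whole state space, once for each obstacle.
In this work, we show that for one convex obstacle and a large class of vehicles, this computation is unnecessary:
\emph{the obstacle can be avoided with a positive margin if and only if some half-space containing it can.}
The half-space problem does not involve the obstacle, and it often has a closed-form solution.

\subsection{Related work and contributions}

\subsubsection{Control barrier functions for convex sets}

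A first approach uses the distance itself as the barrier.
Thirugnanam, Zeng, and Sreenath \cite{tzs}, whose paper is our starting point, differentiate the minimum distance between state-dependent convex regions, one of them strongly convex.
They prove that all closed-loop Filippov solutions are safe, provided that the CBF-QP is feasible.
Exact distance barriers have since been given for polytopes \cite{chen-sdf} and for rigid convex pairs with one strictly convex member \cite{chen-gjk}.
These results treat the geometry exactly, but they do not determine from which states a vehicle with inertia can be kept safe.

A second approach fixes a backup maneuver and requires it to be collision-free \cite{backup}.
The braking corridor of \cite{tzs} is a heuristic of this kind, and \cite{shi} builds a quadrotor barrier from a reorientation followed by braking.
We show in Section~\ref{sec:corridor} that every obstacle-independent convex corridor for the double integrator can lose an unbounded factor in speed.

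A third approach replaces the obstacle by a half-space.
The braking barrier of \cite{wang} takes the normal along the line between the closest points, while \cite{rk} selects the normal with the control in mind.
The closest work to ours is that of Trende and \"Ogren, who optimize over the normal for a double integrator with norm-bounded acceleration \cite{to1} and for a turning vessel \cite{to2}.
The family \eqref{eq:H-inertial} below, for a ball of inputs and a non-accelerating obstacle, appears in \cite{to1}, together with its maximum over normals and the safety and recursive feasibility of switching between normals.
Hyperplanes serve there as sufficient conditions for safety.
Our subject is their necessity.

\subsubsection{Maximal safe sets}

The maximal safe set is studied as a viability kernel \cite{aubin}, through inevitable collision states \cite{fraichard}, and as a level set of a Hamilton--Jacobi value function \cite{mbt,choi}.
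Grid methods for it have a cost that is exponential in the state dimension.
Pieces of its boundary can be traced by extremals \cite{isaacs,dedona}, which must then be pruned and assembled for each obstacle.

The \emph{first main contribution} of this paper is a separation theorem for nonlinear control systems with state-dependent convex shapes.
It bounds the gap between the best achievable clearance and the best half-space clearance by a constant of the robot, uniformly over all states and convex obstacles.
It needs neither smooth boundaries nor strong convexity.
We show that the constant vanishes for several standard vehicle models, and we characterize the second-order point robots for which it does.
We know of no earlier result showing that hyperplane barriers recover the maximal safe set of such vehicles for general convex obstacles.

\subsubsection{Pursuit--evasion with convex capture sets}

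Hopf's formula \cite{hopf} and its extension to linear systems \cite{kirchner} express a value function as an optimization over one vector when a convex cost is paid at a \emph{fixed time}.
Collision avoidance is a requirement at all times, and it does not reduce to the fixed-time problems \cite{mitchell}.
For instance, a thin wall can be unavoidable although there is no single time at which contact is forced.

The \emph{second main contribution} is an explicit formula for the all-time game between two double integrators, when the evader has the larger acceleration in every direction.
The capture set and the two input sets are otherwise arbitrary compact convex sets.
In our proof, the pursuer answers the evader's current input so as to confine the relative acceleration to a convex set.
This device comes from Pontryagin's first direct method (see \cite{hajek}).
The choice of that set, and the proof that it forces capture, are the new steps.

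\subsection{Notation}

The workspace is $\R^l$, its unit sphere is $\Sph$, and $|\cdot|$ is the Euclidean norm.
We write $y_+=\max\{y,0\}$, $y_-=\max\{-y,0\}$, and $y_-^2=(y_-)^2$.
The support function of a set $\cK$ is $\sigma_\cK(n)=\sup_{z\in\cK}n\cdot z$.
Sums and differences of sets are taken elementwise.
For $T\in(0,\infty]$, we put $I_T=[0,T]\cap\R$.

\subsection{Paper structure}

Section~\ref{sec:problem} sets up the problem and outlines the results, and Section~\ref{sec:background} recalls the tools that we cite.
Section~\ref{sec:geometry} proves the geometric lemma behind the main theorems of Section~\ref{sec:main}.
Section~\ref{sec:results} treats a car, a quadrotor, and braking corridors, and Section~\ref{sec:conclusion} concludes.
The remaining proofs are in the appendices.

\section{Problem description and outline of main results}
\label{sec:problem}

\subsection{Problem description}

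Consider the system
\begin{equation}
\label{eq:system}
\dot x=f(x)+g(x)u,\qquad x\in\cX\subset\R^N,\quad u\in\cU,
\end{equation}
where $f$ and $g$ are continuous and $\cU$ is compact and convex.
The set $\cX$ may encode state constraints such as speed limits.
A \emph{trajectory} is a locally absolutely continuous solution on $[0,\infty)$, with a measurable input, that stays in $\cX$.
The set of trajectories starting at $x$ is $\cT(x)$.
The robot occupies the region $\cC(x)\subset\R^l$, and the obstacle is $\cK\subset\R^l$.

\begin{assumption}[Convex pair]
\label{as:pair}
For every $x\in\cX$, $\cT(x)$ is nonempty and $\cC(x)$ is nonempty, compact, and convex.
The map $\cC$ is locally Lipschitz in the Hausdorff metric.
The set $\cK$ is nonempty, closed, and convex.
\end{assumption}

Two cooperating robots fit this description with $x=(x^i,x^j)$, $\cC(x)=\cC^i(x^i)-\cC^j(x^j)$, and $\cK=\{0\}$.

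\begin{definition}[Optimal clearance]
For a horizon $T\in(0,\infty]$, let
\begin{equation}
\label{eq:V}
V_T(x):=\sup_{x(\cdot)\in\cT(x)}\ \inf_{t\in I_T}\ \dist(\cC(x(t)),\cK).
\end{equation}
We omit the subscript $T$, here and below, when $T=\infty$.
The \emph{maximal safe set} is $\{x:V(x)>0\}$.
\end{definition}

The lowest level reached by the robot in the direction $n\in\Sph$ is
$c(x,n):=\min_{z\in\cC(x)}n\cdot z$.

\begin{definition}[Half-space value and hyperplane barrier]
Let
\begin{equation}
\label{eq:w}
w_T(x,n):=\sup_{x(\cdot)\in\cT(x)}\ \inf_{t\in I_T}\ c(x(t),n),
\end{equation}
and define the \emph{hyperplane barrier} $h_T$ by
\begin{equation}
\label{eq:h}
H_T(x,n):=w_T(x,n)-\sigma_\cK(n),\qquad h_T(x):=\sup_{n\in\Sph}H_T(x,n).
\end{equation}
These functions take values in $[-\infty,\infty)$.
\end{definition}

Thus $H_T(x,n)$ is the best signed clearance from the half-space $\{z:n\cdot z\le\sigma_\cK(n)\}$, which contains $\cK$.
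The robot enters \eqref{eq:h} only through $w_T$, and the obstacle only through $\sigma_\cK$.

\begin{definition}[Rebound]
\label{def:rebound}
A pair $(x,n)\in\cX\times\Sph$ is \emph{receding} if some $x(\cdot)\in\cT(x)$ satisfies
\[
\liminf_{t\downarrow0}\frac{c(x(t),n)-c(x,n)}{t}>0 .
\]
The \emph{rebound} $\rho\in[0,\infty]$ is the supremum of $c(x,n)-w(x,n)$ over all receding pairs, and is zero if there are none.
\end{definition}

In words, $\rho$ is how far a robot that is moving away from a wall can still be forced to advance toward it.

\subsection{Outline of the main results}

The first result identifies the optimal clearance.
\begin{enumerate}
\item \emph{(Hyperplane formula, Theorems~\ref{thm:main} and \ref{thm:iff})
Under Assumption~\ref{as:pair}, if $\rho<\infty$, then $h_+\le V\le(h+\rho)_+$.
For a second-order point robot in dimension $l\ge2$, the identity $V_T=(h_T)_+$ holds for all horizons, states, and convex obstacles if and only if an acceleration parallel to the velocity is always available.}
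\end{enumerate}
The second result allows the obstacle to pursue the robot.
\begin{enumerate}
\setcounter{enumi}{1}
\item \emph{(Pursuit--evasion, Theorem~\ref{thm:game})
Let $\dot p=v$ and $\dot v=u-d$, with $u\in\cU$ and $d\in\cD$.
Let $\cU$, $\cD$, and $\cK$ be compact and convex, with $\cD\subset\operatorname{int}\cU$.
The largest distance from $p$ to $\cK$ that a causal strategy can guarantee for all time is the positive part of}
\[
\max_{n\in\Sph}\ \Bigl\{n\cdot p-\sigma_\cK(n)-\frac{(n\cdot v)_-^2}{2(\sigma_\cU(n)-\sigma_\cD(n))}\Bigr\}.
\]
\end{enumerate}
The third result turns this formula into a safety filter.
\begin{enumerate}
\setcounter{enumi}{2}
\item \emph{(Maximal CBF-QP, Theorem~\ref{thm:qp})
In the same game, a CBF-QP with one barrier constraint and a stored normal remains feasible and safe from every state at which some strategy guarantees a positive clearance.}
\end{enumerate}

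\section{Background}
\label{sec:background}

\subsection{Convex separation and minimax}

Support functions are convex, positively homogeneous, and lower semicontinuous \cite{rockafellar}.

\begin{lemma}[Separation]
\label{lem:sep}
Let $\mathcal A$ be compact and convex, and let $\cK$ be closed and convex, both nonempty.
Then $\min_{z\in\mathcal A}n\cdot z-\sigma_\cK(n)\le\dist(\mathcal A,\cK)$ for all $n\in\Sph$.
If the distance is positive, equality holds for the unit vector from a closest point of $\cK$ to the corresponding closest point of $\mathcal A$.
\end{lemma}

\begin{proposition}[Minimax \cite{sion}]
\label{prop:sion}
Let $\cD$ and $\cN$ be nonempty convex subsets of $\R^l$, with $\cD$ compact.
If $\Psi:\cD\times\cN\to\R$ is continuous, convex in its first argument, and concave in its second, then $\min_\cD\sup_\cN\Psi=\sup_\cN\min_\cD\Psi$.
\end{proposition}

\subsection{Viability and discontinuous feedback}

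\begin{proposition}[Viability of a half-space {\cite[Ch.~3]{aubin}}]
\label{prop:viab}
Let $\cX=\R^N$, let $f$ and $g$ have at most linear growth, and let $\zeta\in\R^N\setminus\{0\}$.
Suppose that whenever $\zeta\cdot x=0$, some $u\in\cU$ satisfies $\zeta\cdot(f(x)+g(x)u)\ge0$.
Then, from every point of $\{x:\zeta\cdot x\ge0\}$, some trajectory stays in this half-space.
\end{proposition}

A Filippov solution under a measurable feedback $u_{fb}$ is a solution whose input lies, for almost every $t$, in the regularization
$\bigcap_{\epsilon>0}\bigcap_{Z}\overline{\conv}\,u_{fb}(\{y:|y-x(t)|<\epsilon\}\setminus Z)$,
where $Z$ ranges over null sets.
The following property underlies the safety proof of \cite{tzs}.

\begin{lemma}[Feasibility of Filippov inputs {\cite[App.~E]{tzs}}]
\label{lem:filippov}
Suppose that $u_{fb}(x)\in\mathcal F(x)\subset\cU$ on an open set, where $\mathcal F$ has convex values and a relatively closed graph.
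Then the regularization of $u_{fb}$ at each point $x$ of that set is contained in $\mathcal F(x)$.
\end{lemma}

\section{Separating hyperplanes along a collision-free motion}
\label{sec:geometry}

A collision-free motion can wind around $\cK$, and then no fixed hyperplane separates the whole motion from $\cK$.
The next lemma shows that in this case the robot retreats from some separating hyperplane before it first crosses that hyperplane.
The lemma involves no dynamics.

\begin{lemma}[Retreat before crossing]
\label{lem:key}
Let $\cK$ be nonempty, closed, and convex.
Let $\cC_t$, $t\in I_T$, be a Hausdorff-continuous family of nonempty compact convex sets, and let
$0<\delta<\inf_{t\in I_T}\dist(\cC_t,\cK)$.
Put
\[
G(t,n):=\min_{z\in\cC_t}n\cdot z-\sigma_\cK(n).
\]
Then there is $n\in\Sph$ for which at least one of the following holds:
\begin{enumerate}
\item[(a)] $G(t,n)>\delta$ for all $t\in I_T$;
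\item[(b)] there are $s<\tau$ in $I_T$ such that $G(t,n)>\delta$ on $[0,\tau]$ and $G(s,n)<G(\tau,n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\mu$ with $\delta<\mu<\inf_t\dist(\cC_t,\cK)$.
The swept hull $\mathcal A_t:=\conv\bigcup_{s\le t}\cC_s$ is compact and depends continuously on $t$.
Hence $m(t):=\dist(\mathcal A_t,\cK)$ is continuous, and $m(0)>\mu$.
By Lemma~\ref{lem:sep},
\begin{equation}
\label{eq:hull}
m(t)=\max_{n\in\Sph}\ \min_{0\le s\le t}G(s,n)\qquad\text{whenever }m(t)>0 .
\end{equation}

Suppose first that $m(t)>\mu$ for all $t\in I_T$.
The sets $\{n\in\Sph:G(s,n)\ge\mu\text{ for all }s\le t\}$ are then nonempty and nested.
They are compact because $\sigma_\cK$ is lower semicontinuous.
Any $n$ in their intersection satisfies (a).

Otherwise, $m(\tau)=\mu$ for some $\tau>0$.
By \eqref{eq:hull}, some $n_0\in\Sph$ has $G(t,n_0)\ge\mu$ on $[0,\tau]$.
By Lemma~\ref{lem:sep} applied to $\cC_\tau$, some $n_1\in\Sph$ has $G(\tau,n_1)>\mu$.
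In particular, $\sigma_\cK(n_1)$ is finite, so $G(\cdot,n_1)$ is bounded on $[0,\tau]$.
For $0<\epsilon<1/2$, put $n_\epsilon=(1-\epsilon)n_0+\epsilon n_1$, so that $0<|n_\epsilon|\le1$.
Concavity of $G(t,\cdot)$ gives
\[
G(t,n_\epsilon)\ge(1-\epsilon)\mu+\epsilon\,G(t,n_1),\qquad 0\le t\le\tau .
\]
For small $\epsilon$, the right side exceeds $\delta$ on $[0,\tau]$ and exceeds $\mu$ at $t=\tau$.
By homogeneity, both bounds persist for $n=n_\epsilon/|n_\epsilon|$.
On the other hand, \eqref{eq:hull} gives a time $s\le\tau$ with $G(s,n)\le\mu<G(\tau,n)$.
Thus $s<\tau$, and (b) holds.
\end{proof}

In case (b), we will abandon the original motion at a moment of retreat.
The cost of doing so is at most the rebound, which often vanishes.

\begin{lemma}[Straight motion gives zero rebound]
\label{lem:straight}
Let $\cC(x)=p(x)+\cB$ for a fixed compact convex set $\cB$, and let $\dot p=v(x)$ along all trajectories, with $v$ continuous.
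Suppose that from each $x$ there is a trajectory along which $v(x(t))$ remains a nonnegative multiple of $v(x)$.
Then $\rho=0$.
\end{lemma}

\begin{proof}
A pair $(x,n)$ is receding exactly when $n\cdot v(x)>0$.
Then $c(\cdot,n)$ is nondecreasing along the given trajectory, so $w(x,n)=c(x,n)$.
\end{proof}

Lemma~\ref{lem:straight} covers double integrators with $0\in\cU$, with or without a speed limit or drag along the velocity.
It covers curvature-bounded vehicles in any dimension and unicycles with bounded acceleration and turn rate, with a non-rotating footprint such as a ball.
It also covers any two cooperating vehicles with non-rotating footprints that can each hold their velocity.
None of these vehicles has to be able to stop.

\section{Main Result: Maximal safe sets from one hyperplane}
\label{sec:main}

We first state the general formula and determine when it is exact for second-order systems.
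We then solve the game and construct the CBF-QP.

\begin{theorem}[Hyperplane formula]
\label{thm:main}
Let Assumption~\ref{as:pair} hold.
For every $\delta\ge0$ and every $x$ with $h(x)>\delta$, some trajectory from $x$ stays in $\{h>\delta\}$ and keeps $\dist(\cC(x(t)),\cK)>\delta$.
For all $x\in\cX$ and $T\in(0,\infty]$,
\begin{equation}
\label{eq:main}
(h_T(x))_+\ \le\ V_T(x)\ \le\ (h_T(x)+\rho)_+ ,
\end{equation}
where the upper bound requires $\rho<\infty$.
In particular, if $\rho=0$, then
\[
V(x)=\Bigl(\sup_{n\in\Sph}\{w(x,n)-\sigma_\cK(n)\}\Bigr)_+
\]
and $\{h>0\}$ is the maximal safe set.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

For second-order point robots, the condition $\rho=0$ can be checked pointwise, and it is also necessary.

\begin{theorem}[Characterization of exactness]
\label{thm:iff}
Let $l\ge2$, $x=(p,v)\in\cX=\R^{2l}$, $\cC(x)=\{p\}$, and
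\[
\dot p=v,\qquad \dot v\in F(p,v):=f_0(p,v)+g_0(p,v)\,\cU,
\]
where $f_0$ and $g_0$ are continuous with at most linear growth.
The following are equivalent:
\begin{enumerate}
\item[(i)] $F(p,v)$ meets the line $\R v$ for every $p$ and every $v\ne0$;
\item[(ii)] $\rho=0$;
\item[(iii)] $V_T=(h_T)_+$ on $\cX$ for every $T\in(0,\infty]$ and every nonempty closed convex $\cK$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:iff}.
\end{proof}

Now let two convex bodies $p^i+\cB^i$ and $p^j+\cB^j$ translate with bounded accelerations, and let the second be adversarial.
With $p=p^i-p^j$ and $\cK=\cB^j-\cB^i$, their distance is $\dist(p,\cK)$, and
\begin{equation}
\label{eq:game}
\dot p=v,\qquad \dot v=u-d,\qquad u\in\cU,\quad d\in\cD .
\end{equation}

\begin{assumption}[Stronger evader]
\label{as:game}
The sets $\cK,\cU,\cD\subset\R^l$ are nonempty, compact, and convex, and $\cD\subset\operatorname{int}\cU$.
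\end{assumption}

Put $a(n):=\sigma_\cU(n)-\sigma_\cD(n)$ and $a_{\min}:=\min_\Sph a>0$.
The function $a$ need not be convex, so the disturbance cannot in general be accounted for by shrinking $\cU$.
For the game, the barrier \eqref{eq:h} is replaced by
\begin{equation}
\label{eq:H-inertial}
H(x,n):=n\cdot p-\sigma_\cK(n)-\frac{(n\cdot v)_-^2}{2a(n)},\qquad h(x):=\max_{n\in\Sph}H(x,n).
\end{equation}
The two definitions agree when $\cD=\{0\}$.
A \emph{causal strategy} maps measurable signals $d(\cdot)$ to measurable signals $u(\cdot)$ so that, for each $t$, the restriction of $u$ to $[0,t]$ depends only on that of $d$, up to null sets.
The robot is thus allowed to know even the current value of $d$.

\begin{theorem}[Pursuit--evasion between convex bodies]
\label{thm:game}
Let Assumption~\ref{as:game} hold.
For every initial state $x=(p,v)$,
\begin{equation}
\label{eq:value}
\sup_{\text{causal strategies}}\ \inf_{d(\cdot)}\ \inf_{t\ge0}\ \dist(p(t),\cK)=h(x)_+ .
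\end{equation}
Moreover:
\begin{enumerate}
\item If $n$ maximizes $H(x,\cdot)$, then any constant input $u\in\cU$ with $n\cdot u=\sigma_\cU(n)$ attains \eqref{eq:value}.
\item For each $\delta>h(x)_+$, there is a Borel map $S:\cU\to\cD$ with the following property.
For every input $u(\cdot)$, the response $d(t)=S(u(t))$ yields $\dist(p(t),\cK)\le\delta$ at some time $t\le|v|/a_{\min}$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:game}.
\end{proof}

The value is therefore the same whichever player sees the other's current input, and feints do not help the robot.
At each velocity, the positions from which no positive clearance can be guaranteed form the convex set
\[
\Bigl\{p:\ n\cdot p\le\sigma_\cK(n)+\frac{(n\cdot v)_-^2}{2a(n)}\ \text{ for all }n\in\Sph\Bigr\}.
\]
If $\cD=\{0\}$, letting $\delta\downarrow0$ in part~2 shows that every trajectory from this set meets $\cK$ by time $|v|/a_{\min}$.

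The maximization in \eqref{eq:H-inertial} is not a convex program.
For $l=2$ or $3$, it is a search over one or two angles.
For polytopes without disturbance, the sign of $h$ is decided by pairs of facets in every dimension.

\begin{corollary}[Two facets suffice]
\label{cor:facets}
Let Assumption~\ref{as:game} hold with $\cD=\{0\}$ and $\cK=\{z:Az\le b\}$, where $A$ has $r$ rows.
Then $h(x)>0$ if and only if some $\lambda\in\R^r$, $\lambda\ge0$, with at most two nonzero entries satisfies
\begin{equation}
\label{eq:facets}
2\,\sigma_\cU(A^\top\lambda)\ \lambda\cdot(Ap-b)>(\lambda\cdot Av)_-^2 .
\end{equation}
Hence $\cK$ can be avoided if and only if the intersection of some two of its defining half-spaces can be avoided.
\end{corollary}

\begin{proof}
See Appendix~\ref{app:facets}.
\end{proof}

If $\cU$ is an ellipsoid centered at the origin, then normalizing $\lambda$ and squaring \eqref{eq:facets} reduces the exact safety test to $O(r^2)$ sign problems for univariate polynomials of degree at most four.

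Finally, we construct the filter.
For fixed $n$, the function $H(\cdot,n)$ in \eqref{eq:H-inertial} is continuously differentiable, whatever the shape of $\cK$.
Given $\alpha>0$ and a nominal controller $u^{nom}$, consider
\begin{subequations}
\label{eq:qp}
\begin{align}
\argmin_{u\in\cU}\quad&|u-u^{nom}(x)|^2\\
\text{s.t.}\quad& n\cdot v+\frac{(n\cdot v)_-}{a(n)}\bigl(n\cdot u-\sigma_\cD(n)\bigr)\ge-\alpha H(x,n).\label{eq:qp-con}
\end{align}
\end{subequations}
Fix update times $0=t_0<t_1<\cdots$ tending to infinity.
On $[t_k,t_{k+1})$, the controller uses a stored normal $n=n_k$.
For $k\ge1$, it may choose any $n_k\in\Sph$ with $H(x(t_k),n_k)\ge H(x(t_k),n_{k-1})$.

\begin{theorem}[Maximal CBF-QP]
\label{thm:qp}
Let Assumption~\ref{as:game} hold.
\begin{enumerate}
\item A normal $n_0$ with $H(x_0,n_0)>0$ exists if and only if some causal strategy guarantees a positive clearance from $x_0$.
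\item The problem \eqref{eq:qp} is feasible wherever $H(x,n)\ge0$.
Let $H(x_0,n_0)>0$, and on each $[t_k,t_{k+1})$ apply any measurable $\cU$-valued feedback that satisfies \eqref{eq:qp-con} wherever $H(\cdot,n_k)>0$.
Then, for every disturbance and every Filippov solution,
\[
\dist(p(t),\cK)\ge H(x(t),n_k)\ge e^{-\alpha t}H(x_0,n_0)>0,\qquad t\in[t_k,t_{k+1}).
\]
\item Suppose that $n_k$ maximizes $H(x(t_k),\cdot)$ and that $|v|\le\bar v$ on $[t_k,t_{k+1})$.
Put $M=\bar v\,\bigl(1+(\max_\cU|u|+\max_\cD|d|)/a_{\min}\bigr)$.
If $h(x(t_k))\ge M(t_{k+1}-t_k+1/\alpha)$, then every $u\in\cU$ satisfies \eqref{eq:qp-con} throughout that interval.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:qp}.
\end{proof}

Part~2 combines the switching argument of \cite{to1} with the Filippov argument of \cite{tzs}.
The new statement is part~1: no controller guarantees a positive clearance on a larger set.
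By part~3, at bounded speeds the filter can be made to intervene only where the optimal clearance is arbitrarily small.

\begin{remark}[Stored normals and inexact maximization]
The function $h$ is not differentiable where two normals tie, for example between passing left and passing right.
Storing the normal commits the robot to one side, as in hybrid obstacle avoidance \cite{sanfelice}.
Safety does not require a global maximizer, since keeping the previous normal is always allowed.
\end{remark}

\begin{remark}[Several obstacles]
All results concern one collision pair.
The maximal safe set for a union of obstacles can be smaller than the intersection of the individual ones.
For example, a fast robot aimed at the middle of a wall may be able to avoid either half, but not both.
We make no claim about the joint feasibility of several constraints \eqref{eq:qp-con}.
\end{remark}

\section{Results}
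\label{sec:results}

This section contains three analytic examples.
The first has a footprint that rotates with the state.
The second has higher-order dynamics, for which the formula is not always exact.
The third quantifies the gain over braking corridors.

\subsection{Example 1: A car with a rectangular footprint}

Let $p\in\R^2$ be the midpoint of the rear axle of a car with heading $\theta$ and speed $s$:
\[
\dot p=s(\cos\theta,\sin\theta),\qquad\dot\theta=\kappa s,\qquad|\kappa|\le1/r,\qquad|\dot s|\le\bar a,\qquad 0\le s_{\min}\le s\le s_{\max}.
\]
The inputs are $\kappa$ and $\dot s$.
The footprint is $\cC(x)=p+R(\theta)([-l_r,l_f]\times[-b,b])$, where $R(\theta)$ is the rotation by $\theta$, $l_r\ge0$, and $l_f>0$.
For $n\in\Sph$, let $\phi\in[0,\pi]$ be the angle between the heading and $-n$, and put $\phi^*=\arctan((r+b)/l_f)$.

\begin{proposition}[Rectangular car]
\label{prop:car}
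If $0\le b\le r$, then $\rho=0$, so $V=h_+$ for every nonempty closed convex obstacle.
If also $s_{\min}=s_{\max}>0$, then
\[
w(x,n)=
\begin{cases}
n\cdot p+r\sin\phi-\sqrt{(r+b)^2+l_f^2},&\phi<\phi^*,\\
c(x,n),&\phi\ge\phi^*.
\end{cases}
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{app:car}.
\end{proof}

When the speed varies, $w(x,n)-n\cdot p$ depends only on $(\phi,s)$, by symmetry.
One function of two variables then determines the four-dimensional maximal safe set for all convex obstacles.

\subsection{Example 2: A quadrotor with bounded thrust and body rates}

We take the quadrotor dynamics used in \cite{tzs}, with a Euclidean bound on the body rates and no constraints on tilt or speed:
\begin{equation}
\label{eq:quad}
\dot p=v,\qquad\dot v=\vartheta Re_3-\grav e_3,\qquad\dot R=R\hat\omega,\qquad0\le\vartheta\le\bar\vartheta,\qquad|\omega|\le\Omega .
\end{equation}
Here $R\in SO(3)$, $\hat\omega z=\omega\times z$, $\vartheta$ is the thrust per unit mass, and $\grav$ is the gravitational acceleration.
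We let $\cC(x)=\{p\}$.
A non-rotating convex footprint $\cB$ is handled by replacing $\cK$ with $\cK-\cB$.

At a state $x$, let $\beta$ be the tilt, that is, the angle between $Re_3$ and $e_3$.
Let $\theta_n$ be the angle between $Re_3$ and $n$, and define
\begin{equation}
\label{eq:gamma}
\gamma_n(t):=\bar\vartheta\,\bigl[\cos\bigl((\theta_n-\Omega t)_+\bigr)\bigr]_+-\grav\,n\cdot e_3,\qquad
y_n(t):=\int_0^t(t-s)\gamma_n(s)\,ds .
\end{equation}

\begin{theorem}[Quadrotor]
\label{thm:quad}
Let $\bar\vartheta\ge2\grav$ and $\Omega>0$, and let $\cK$ be nonempty, closed, and convex.
Then
\begin{equation}
\label{eq:w-quad}
w(x,n)=n\cdot p+\min_{t\ge0}\{t\,n\cdot v+y_n(t)\},
\end{equation}
and at every state,
\begin{equation}
\label{eq:quad-gap}
0\le V(x)-h(x)_+\le\rho_\beta:=
\begin{cases}
2\grav\beta^3/(3\Omega^2),&\beta\le\pi/2,\\
\pi^2\grav/\Omega^2,&\beta>\pi/2 .
\end{cases}
\end{equation}
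In particular, $V=h_+$ at level attitude, for all positions and velocities.
Conversely, for each $\beta\in(0,\pi/2]$, there are a state with tilt $\beta$ and a closed convex obstacle for which
\[
V(x)-h(x)_+\ge\frac{\grav^3\sin^3\beta}{576\,\bar\vartheta^2\Omega^2}.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:quad}.
\end{proof}

For a fixed thrust-to-weight ratio, the order $\grav\beta^3/\Omega^2$ is therefore sharp on $\beta\le\pi/2$.
With $\Omega=10$ rad/s and a current tilt of at most $30^\circ$, the formula gives the optimal clearance of this nine-dimensional system to within $1$ cm, at any speed and for any convex obstacle.

\subsection{Example 3: Comparison with braking corridors}
\label{sec:corridor}

Consider \eqref{eq:game} with $l\ge2$, $\cD=\{0\}$, and $\cU$ the ball of radius $a$ about the origin.
Call a compact convex set $\mathcal Q(x)\ni p$ a \emph{valid corridor} if, for every closed convex $\cK$, the condition $\dist(\mathcal Q(x),\cK)>0$ implies $V(x)>0$.

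If $0<L\le|v|^2/(2a)$, every trajectory reaches the half-space $\{z:v\cdot(z-p)\ge L|v|\}$.
A valid corridor must meet this half-space, so by convexity it contains a point at distance $L$ from $p$.
Hence it can clear all balls of radius $r_0$ centered at distance $L$ only if
\[
|v|<\sqrt{2aL}.
\]

Now let $\cK$ be any such ball, with center $p+Le$, $e\in\Sph$, and $0<2r_0\le L$.
Put $\epsilon=2r_0/L$, and choose a unit vector $m\perp e$ with $m\cdot v\ge0$.
The normal $n=-\epsilon e+\sqrt{1-\epsilon^2}\,m$ has $(n\cdot v)_-\le\epsilon|v|$, so $H(x,n)\ge r_0-2r_0^2|v|^2/(aL^2)$.
Thus $h(x)>0$ for all these balls whenever
\[
|v|<L\sqrt{a/(2r_0)} .
\]
The ratio of the two speeds is $\sqrt{L/(4r_0)}$, which is unbounded.
For $a=5$ m/s$^2$, $L=10$ m, and $r_0=0.4$ m, the speeds are $10$ m/s and $25$ m/s.

\section{Conclusion}
\label{sec:conclusion}

We proved that the best fixed separating hyperplane achieves the optimal clearance from a convex obstacle, up to the rebound of the robot.
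When the rebound is zero, the maximal safe set is determined by the robot's half-space value and the obstacle's support function.
For double integrators with a weaker pursuer, this gives an explicit game value and a CBF-QP that is feasible on the whole maximal safe set.
For the quadrotor \eqref{eq:quad}, it gives the optimal clearance with an error that is independent of the speed and the obstacle.
Exact descriptions for several nearby obstacles, and for bodies with rotational inertia, are not covered by these results.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

By Lemma~\ref{lem:sep}, $c(x,n)-\sigma_\cK(n)\le\dist(\cC(x),\cK)$ for all $x$ and $n$.
Taking the infimum over time and the suprema over trajectories and normals gives $h_T\le V_T$.
Since $V_T\ge0$, the lower bound in \eqref{eq:main} follows.

If $h(x)>\delta$, there are $n$ and a trajectory from $x$ with $\inf_tc(x(t),n)-\sigma_\cK(n)>\delta$.
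Every tail of this trajectory is again a trajectory.
Hence $\dist(\cC(x(t)),\cK)\ge h(x(t))\ge H(x(t),n)>\delta$ for all $t$.

For the upper bound, we may assume $V_T(x)>0$.
Let $0<\delta<V_T(x)$, and choose a trajectory with $\inf_{t\in I_T}\dist(\cC(x(t)),\cK)>\delta$.
Apply Lemma~\ref{lem:key} to $\cC_t=\cC(x(t))$.
In case (a), $h_T(x)\ge\delta$.

In case (b), the function $t\mapsto c(x(t),n)$ is absolutely continuous on $[0,\tau]$, because $\cC$ is locally Lipschitz.
It is larger at $\tau$ than at $s$, so it has a positive derivative at some $t^*\in(s,\tau)$.
The pair $(x(t^*),n)$ is therefore receding.
For each $\epsilon>0$, Definition~\ref{def:rebound} gives a trajectory from $x(t^*)$ along which
\[
c(\cdot,n)\ge c(x(t^*),n)-\rho-\epsilon>\sigma_\cK(n)+\delta-\rho-\epsilon .
\]
Follow the original trajectory until $t^*$, and this one afterwards.
Since $c(x(t),n)>\sigma_\cK(n)+\delta$ on $[0,t^*]$, we obtain $H_T(x,n)\ge\delta-\rho-\epsilon$.

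In both cases, $\delta\le h_T(x)+\rho$.
Letting $\delta\uparrow V_T(x)$ completes the proof.
\qed

\section{Proof of Theorem~\ref{thm:iff}}
\label{app:iff}

\subsection{Sufficiency}

Assume (i), and fix $n\in\Sph$.
If $n\cdot v=0$ and $v\ne0$, then $F(p,v)$ contains a vector orthogonal to $n$.
The same holds at $v=0$: approach $0$ by nonzero vectors orthogonal to $n$, which exist since $l\ge2$, and use the continuity of $f_0,g_0$ and the compactness of $\cU$.
By Proposition~\ref{prop:viab}, from every state with $n\cdot v\ge0$ some trajectory keeps $n\cdot v\ge0$.
Along it, $n\cdot p$ is nondecreasing.
A receding pair has $n\cdot v>0$, so (ii) follows.
Theorem~\ref{thm:main} shows that (ii) implies (iii).

\subsection{Necessity}

Suppose that (i) fails at $x_0=(p_0,v_0)$, and put $s=|v_0|>0$ and $e=v_0/s$.
Strictly separating the compact convex set $F(x_0)$ from the line $\R v_0$ gives a unit vector $m\perp e$ and $\mu>0$ with $m\cdot z\ge2\mu$ on $F(x_0)$.
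Define the coordinates $\xi=e\cdot(p-p_0)$ and $\eta=m\cdot(p-p_0)$.
By continuity, there are finite $T>0$ and $M\ge\mu$ such that every trajectory from $x_0$ satisfies
\[
s/2\le\dot\xi\le2s,\qquad\mu\le\ddot\eta\le M\qquad\text{a.e. on }[0,T].
\]
Since $\eta(0)=\dot\eta(0)=0$, it follows that on $[0,T]$,
\[
c_1\xi^2\le\eta\le c_2\xi^2,\qquad c_1:=\mu/(8s^2),\quad c_2:=2M/s^2 .
\]
Also, $\xi$ reaches $\xi_1:=sT/2$ by time $T$.

Put $\epsilon=c_1\xi_1/(2c_2)<\xi_1$, and let $\cK$ be the affine subspace $\{\xi=\epsilon,\ \eta=2c_2\epsilon^2\}$.
On $[0,T]$, each trajectory crosses $\{\xi=\epsilon\}$ exactly once, at a height $\eta\le c_2\epsilon^2$.
It therefore misses $\cK$ on this compact interval, and $V_T(x_0)>0$.

However, the chord from $p_0$ to the point of the trajectory with $\xi=\xi_1$ crosses $\{\xi=\epsilon\}$ at a height of at least $c_1\xi_1\epsilon=2c_2\epsilon^2$.
The segment between the two crossing points meets $\cK$.
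Thus $\conv p([0,T])$ meets $\cK$ for every trajectory, and $\min_{t\le T}n\cdot p(t)\le\sigma_\cK(n)$ for every $n$.
Hence $h_T(x_0)\le0$, and (iii) fails.
\qed

\section{Proof of Theorem~\ref{thm:game}}
\label{app:game}

\subsection{The robot's input}

If $n\in\Sph$ and $n\cdot u=\sigma_\cU(n)$, then $n\cdot\dot v\ge a(n)$ for every disturbance.
So, for all $t\ge0$,
\[
\dist(p(t),\cK)\ge n\cdot p-\sigma_\cK(n)+t\,n\cdot v+\tfrac12a(n)t^2\ge H(x,n).
\]
With a maximizing normal, this constant input guarantees the clearance $h(x)_+$.

\subsection{The obstacle's response}

Fix $\delta>h(x)_+$.
For $n\in\R^l$, let
\[
\varphi(n):=n\cdot p-\sigma_\cK(n)-\delta|n|,\qquad\cN:=\{n:\varphi(n)>0\}.
\]
The function $\varphi$ is concave and positively homogeneous, so $\cN$ is a convex cone that does not contain $0$.
If $\cN$ is empty, then $\dist(p,\cK)\le\delta$ by Lemma~\ref{lem:sep}, and any constant $S$ proves part~2.
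Assume that $\cN$ is nonempty.

For $n\in\cN\cap\Sph$, the inequality $H(x,n)<\delta$ reads $0<\varphi(n)<(n\cdot v)_-^2/(2a(n))$.
By homogeneity,
\begin{equation}
\label{eq:q}
n\cdot v<0\quad\text{and}\quad a(n)<q(n):=\frac{(n\cdot v)^2}{2\varphi(n)}\qquad\text{for all }n\in\cN .
\end{equation}
The function $(y,z)\mapsto y^2/z$ is jointly convex on $z>0$ and nonincreasing in $z$.
Since $\varphi$ is concave, $q$ is convex on $\cN$.
For each $u\in\cU$, Proposition~\ref{prop:sion} and \eqref{eq:q} now give
\[
\min_{d\in\cD}\ \sup_{n\in\cN}\{n\cdot(u-d)-q(n)\}
=\sup_{n\in\cN}\{n\cdot u-\sigma_\cD(n)-q(n)\}
\le\sup_{n\in\cN}\{a(n)-q(n)\}\le0 .
\]
Hence the set of $d\in\cD$ such that
\begin{equation}
\label{eq:response}
n\cdot(u-d)\le q(n)\qquad\text{for all }n\in\cN
\end{equation}
is nonempty.
It is compact and convex, and its graph over $u\in\cU$ is closed.
Its element of least norm is therefore a Borel function of $u$, which we take as $S(u)$.

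\subsection{Capture}

Let $u(\cdot)$ be any input, and let $\tilde p$ solve $\ddot{\tilde p}=u-S(u)$ from the state $x$.
Put $T=|v|/a_{\min}$, which is positive by \eqref{eq:q}.
Suppose that $\dist(\tilde p(t),\cK)>\delta$ on all of $[0,T]$.
Then Lemma~\ref{lem:key} applies and gives $n\in\Sph$.
Write $G(t)=n\cdot\tilde p(t)-\sigma_\cK(n)$.
In both cases of the lemma, $G(0)>\delta$, so $n\in\cN$.

By \eqref{eq:response}, $\ddot G\le q(n)$ almost everywhere.
Let $t_n=|n\cdot v|/q(n)$, so that $t_n\le T$ by \eqref{eq:q}.
On $[0,t_n]$, we have $\dot G(t)\le n\cdot v+q(n)t\le0$.
Moreover,
\[
G(t_n)-\delta\le\varphi(n)+t_n\,n\cdot v+\tfrac12q(n)t_n^2=\varphi(n)-\frac{(n\cdot v)^2}{2q(n)}=0 .
\]
This rules out case (a).
In case (b), it forces $\tau<t_n$, so $G$ is nonincreasing on $[0,\tau]$, contrary to $G(s)<G(\tau)$.
This proves part~2.

\subsection{Causal strategies}

Fix a causal strategy, a point $d_0\in\cD$, and $\epsilon>0$.
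Set $d=d_0$ on $[0,\epsilon)$ and $d(t)=S(u(t-\epsilon))$ for $t\ge\epsilon$, where $u$ is the strategy's reply to $d$.
By causality, this defines $d$ and $u$ recursively on intervals of length $\epsilon$.
The integral of $d-S(u)$ telescopes, giving
\[
\Bigl|\int_0^t\bigl(d(s)-S(u(s))\bigr)\,ds\Bigr|\le\epsilon\diam\cD\qquad\text{for all }t\ge0 .
\]
With $T=|v|/a_{\min}$, we get $|p(t)-\tilde p(t)|\le\epsilon T\diam\cD$ on $[0,T]$.
By part~2, $\inf_t\dist(p(t),\cK)\le\delta+\epsilon T\diam\cD$.
Letting $\epsilon\downarrow0$ and then $\delta\downarrow h(x)_+$ shows that no causal strategy guarantees more than $h(x)_+$.
This proves \eqref{eq:value} and part~1.
\qed

\section{Proof of Corollary~\ref{cor:facets}}
\label{app:facets}

If $\lambda\ge0$ satisfies \eqref{eq:facets}, then $A^\top\lambda\ne0$.
By the first step of Appendix~\ref{app:game}, the robot can keep a positive clearance from the half-space $\{z:(A^\top\lambda)\cdot z\le\lambda\cdot b\}$.
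This half-space contains the intersection of the defining half-spaces with $\lambda_k>0$, which in turn contains $\cK$.
Hence both can be avoided, and $h(x)>0$.

Conversely, let $h(x)>0$, with maximizing normal $n$.
Linear programming duality gives $\lambda\ge0$ with $A^\top\lambda=n$ and $\lambda\cdot b=\sigma_\cK(n)$, and this $\lambda$ satisfies \eqref{eq:facets}.
It remains to reduce its support.
Put $y=Ap-b-\epsilon\mathbf 1$ and $z=Av$.
For all small $\epsilon>0$,
\begin{equation}
\label{eq:facets-eps}
2\,\sigma_\cU(A^\top\lambda)\ \lambda\cdot y>(\lambda\cdot z)_-^2 ,
\end{equation}
and in particular $\lambda\cdot y>0$.
Any nonnegative vector that satisfies \eqref{eq:facets-eps} also satisfies \eqref{eq:facets}.
The number $\chi=\min_{t\in\R}\max_k(y_k+tz_k)$ is finite because $\cK$ is bounded.
It vanishes for only one value of $\epsilon$, which we avoid.

Suppose that $\chi>0$.
By duality, $\chi=\max\{\mu\cdot y:\mu\ge0,\ \mu\cdot\mathbf 1=1,\ \mu\cdot z=0\}$.
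An optimal vertex $\mu$ has at most two nonzero entries.
If $A^\top\mu$ were zero, then $\mu\cdot b\ge0$ because $\cK$ is nonempty, and so $\mu\cdot y<0$.
Thus $A^\top\mu\ne0$, and $\mu$ satisfies \eqref{eq:facets-eps} because $0\in\operatorname{int}\cU$.

Suppose that $\chi<0$.
Then all entries of $y+tz$ are negative for some $t$.
The polyhedron $\{\mu\ge0:\mu\cdot y=\lambda\cdot y,\ \mu\cdot z=\lambda\cdot z\}$ contains $\lambda$, and it is bounded because $\mu\cdot(y+tz)$ is constant on it.
The convex function $\mu\mapsto\sigma_\cU(A^\top\mu)$ attains its maximum over this polyhedron at a vertex.
That vertex has at most two nonzero entries and satisfies \eqref{eq:facets-eps}.

The last assertion follows because, when $h(x)\le0$, every trajectory meets $\cK$, as noted after Theorem~\ref{thm:game}.
\qed

\section{Proof of Theorem~\ref{thm:qp}}
\label{app:qp}

Part~1 follows from \eqref{eq:value}.

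For part~2, take $u\in\cU$ with $n\cdot u=\sigma_\cU(n)$.
The left side of \eqref{eq:qp-con} then equals $(n\cdot v)_+\ge0$, which proves feasibility.
The feasible set is convex in $u$ and has a closed graph over $x$.
By Lemma~\ref{lem:filippov}, the input of a Filippov solution satisfies \eqref{eq:qp-con} almost everywhere while $H>0$.
Since $n\cdot d\le\sigma_\cD(n)$,
\begin{equation}
\label{eq:Hdot}
\frac{d}{dt}H(x(t),n)=n\cdot v+\frac{(n\cdot v)_-}{a(n)}\,n\cdot(u-d)\ \ge\ -\alpha H(x(t),n).
\end{equation}
Thus $e^{\alpha t}H$ is nondecreasing between updates as long as it is positive, and it does not decrease at an update.
It therefore stays at least $H(x_0,n_0)$.
Finally, $\dist(p,\cK)\ge H(x,n)$ by Lemma~\ref{lem:sep}.

For part~3, both the derivative in \eqref{eq:Hdot} and the left side of \eqref{eq:qp-con} are at least $-M$ for all admissible inputs.
Hence $H(x(t),n_k)\ge h(x(t_k))-M(t_{k+1}-t_k)\ge M/\alpha$ on the interval, and \eqref{eq:qp-con} holds for every $u\in\cU$.
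\qed

\section{Proof of Proposition~\ref{prop:car}}
\label{app:car}

Fix $n$.
Along every trajectory, $n\cdot\dot p=-s\cos\phi$, and $\phi$ is Lipschitz with $|\dot\phi|\le s/r$ almost everywhere.
If $\phi\ge\pi/2$, driving straight keeps $c$ nondecreasing, so $w=c$.

For $\phi\le\pi/2$, we have $c=n\cdot p-l_f\cos\phi-b\sin\phi$.
While $\phi<\pi/2$, almost everywhere,
\begin{align*}
\dot c&=-s\cos\phi+(l_f\sin\phi-b\cos\phi)\dot\phi\\
&\le\frac sr\bigl(|l_f\sin\phi-b\cos\phi|-r\cos\phi\bigr)
\le\frac sr\bigl(l_f\sin\phi-(r+b)\cos\phi\bigr)_+ ,
\end{align*}
where the last step uses $b\le r$.
The final bound is continuous in the state and vanishes for $\phi\le\phi^*$.
Hence every receding pair has $\phi>\phi^*$.

If $\phi^*\le\phi<\pi/2$, hold the speed and steer with $\dot\phi=s/r$ until $\phi=\pi/2$, and then drive straight.
During the turn, $\dot c=(s/r)(l_f\sin\phi-(r+b)\cos\phi)\ge0$.
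Thus $w=c$ whenever $\phi\ge\phi^*$, and $\rho=0$.

Now let the speed be constant and positive, and let $\phi<\phi^*$ initially.
For $\phi\le\pi/2$, write
\[
c=J-\bigl((r+b)\sin\phi+l_f\cos\phi\bigr),\qquad J:=n\cdot p+r\sin\phi .
\]
The subtracted term has its maximum $\Lambda=\sqrt{(r+b)^2+l_f^2}$ at $\phi^*$.
Also, $\dot J=(r\dot\phi-s)\cos\phi\le0$, with equality in the full turn.
The full turn followed by straight motion therefore keeps $c\ge J(0)-\Lambda$.
A trajectory that reaches $\phi^*$ has $c\le J(0)-\Lambda$ when it first does so.
A trajectory that never reaches $\phi^*$ has $n\cdot\dot p\le-s\cos\phi^*<0$, so $c\to-\infty$.
Hence $w=J(0)-\Lambda$.
\qed

\section{Proof of Theorem~\ref{thm:quad}}
\label{app:quad}

\subsection{The half-space value}

The thrust axis $R(t)e_3$ moves on $\Sph$ with speed at most $\Omega$.
Its angle to $n$ at time $t$ is thus at least $(\theta_n-\Omega t)_+$, and $n\cdot\dot v(t)\le\gamma_n(t)$ almost everywhere along every trajectory.
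One maneuver attains equality at all times: rotate the axis to $n$ along a shortest arc at rate $\Omega$, hold it there, and apply full thrust when $n\cdot Re_3>0$ and none otherwise.
Put $Y(t)=n\cdot p+t\,n\cdot v+y_n(t)$.
Every trajectory then satisfies
\begin{equation}
\label{eq:dominate}
n\cdot p(t)\le Y(t),\qquad n\cdot v(t)\le\dot Y(t),
\end{equation}
with equality for this maneuver.
This proves \eqref{eq:w-quad}.
The minimum exists because $\gamma_n(t)\ge\bar\vartheta-\grav\ge\grav$ for $t\ge\pi/\Omega$.

\subsection{Overshoot from rest}

We claim that
\begin{equation}
\label{eq:overshoot}
y_n(t)\ge-\rho_\beta\qquad\text{for all }n\in\Sph\text{ and }t\ge0 .
\end{equation}
Note that $\gamma_n$ is nondecreasing.
We always have $\gamma_n\ge-\grav$, and $\gamma_n\ge\grav$ after time $\pi/\Omega$.
Integrating twice gives $y_n\ge-\pi^2\grav/\Omega^2$, which settles the case $\beta>\pi/2$.

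Let $\beta\le\pi/2$, $0\le\Omega t\le2\beta$, and $\epsilon=\Omega t-\beta\in[-\pi/2,\pi/2]$.
We show that $\gamma_n(t)\ge\grav\sin\epsilon$.
Let $\psi$ be the angle between $n$ and $e_3$, and put $\chi=\psi-\epsilon$.
The triangle inequality gives $\theta_n-\Omega t\le\chi$.
\begin{itemize}
\item If $\chi\le0$, then $\gamma_n(t)\ge\bar\vartheta-\grav\ge\grav$.
\item If $\chi\ge\pi/2$, then $\gamma_n(t)\ge-\grav\cos\psi\ge-\grav\cos(\pi/2+\epsilon)=\grav\sin\epsilon$.
\item If $0<\chi<\pi/2$, then
\[
\gamma_n(t)\ge2\grav\cos\chi-\grav\cos(\chi+\epsilon)\ge\grav(\cos\chi+\sin\chi\sin\epsilon)\ge\grav\sin\epsilon .
\]
The last step holds because $\cos\chi\ge1-\sin\chi\ge(1-\sin\chi)\sin\epsilon$.
\end{itemize}
Integrating gives $\dot y_n(t)\ge(\grav/\Omega)(\cos\beta-\cos(\Omega t-\beta))$ on $[0,2\beta/\Omega]$.
This lower bound is nonpositive on the interval and zero at its right end.
From then on, $\gamma_n\ge\grav\sin\beta\ge0$, so $\dot y_n\ge0$.
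A second integration yields, for all $t\ge0$,
\[
y_n(t)\ge-\frac{2\grav}{\Omega^2}(\sin\beta-\beta\cos\beta)=-\frac{2\grav}{\Omega^2}\int_0^\beta s\sin s\,ds\ge-\frac{2\grav\beta^3}{3\Omega^2}.
\]

\subsection{The error bound}

Theorem~\ref{thm:main} gives $h_+\le V$.
For the other bound, assume $V(x)>0$ and let $0<\delta<V(x)$.
Apply Lemma~\ref{lem:key} to a trajectory whose clearance exceeds $\delta$.
In case (a), $h(x)\ge\delta$.
In case (b), there is a time $t^*$ with $n\cdot v(t^*)>0$ and $n\cdot p(t)>\sigma_\cK(n)+\delta$ on $[0,t^*]$.
By \eqref{eq:dominate}, $Y>\sigma_\cK(n)+\delta$ on $[0,t^*]$, and $\dot Y(t^*)>0$.
Since $\gamma_n$ is nondecreasing, \eqref{eq:overshoot} gives, for $t\ge0$,
\[
Y(t^*+t)\ge Y(t^*)+\int_0^t(t-s)\gamma_n(t^*+s)\,ds\ge Y(t^*)+y_n(t)\ge\sigma_\cK(n)+\delta-\rho_\beta .
\]
Hence $h(x)\ge\delta-\rho_\beta$ in both cases.
Letting $\delta\uparrow V(x)$ proves \eqref{eq:quad-gap}.

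\subsection{Sharpness}

Take $p=0$, $Re_3=(\sin\beta,0,\cos\beta)$, and $v=se_2$ with $s$ large.
Put
\[
m=(\cos\beta,0,-\sin\beta),\qquad\nu=\grav\sin\beta,\qquad t_1=\frac{\nu}{2\bar\vartheta\Omega},\qquad t_*=\frac{t_1}{12}.
\]
In the orthonormal coordinates $\xi=e_2\cdot p$ and $\eta=m\cdot p$, let $\cK$ be the line $\{\xi=st_*,\ \eta=2\nu t_*^2\}$.

Along every trajectory, $|m\cdot R(t)e_3|\le\Omega t$, so $|\ddot\eta-\nu|\le\nu/2$ on $[0,t_1]$.
Therefore $\nu t^2/4\le\eta(t)\le3\nu t^2/4$ there.
Also, $|\xi(t)-st|\le\bar\vartheta t^2/2$.
As $s\to\infty$, the following holds uniformly over trajectories.
The trajectory crosses $\{\xi=st_*\}$ at time $t_*+o(1)$, at a height of at most $(3/4+o(1))\nu t_*^2$.
The chord from $p(0)$ to $p(t_1)$ crosses the same plane at a height of at least $(1-o(1))\nu t_1t_*/4=(3-o(1))\nu t_*^2$.
For large $s$, the convex hull of every trajectory thus meets $\cK$, and $h(x)\le0$.

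In free fall, $\xi=st$ and $\eta=\nu t^2/2$.
The distance to $\cK$ is then at least $\nu t_*^2$ for $t\le\sqrt2\,t_*$, and at least $(\sqrt2-1)st_*$ afterwards.
For large $s$, this gives $V(x)\ge\nu t_*^2=\nu^3/(576\,\bar\vartheta^2\Omega^2)$.
\qed

\begin{thebibliography}{99}

\bibitem{ames} A.~D. Ames, S.~Coogan, M.~Egerstedt, G.~Notomista, K.~Sreenath, and P.~Tabuada, \emph{Control barrier functions: Theory and applications}, in European Control Conference, 2019, pp.~3420--3431.

\bibitem{aubin} J.-P. Aubin, \emph{Viability Theory}, Birkh\"auser, 1991.

\bibitem{backup} Y.~Chen, M.~Jankovic, M.~Santillo, and A.~D. Ames, \emph{Backup control barrier functions: Formulation and comparative study}, in IEEE Conference on Decision and Control, 2021.

\bibitem{chen-sdf} Y.-H. Chen, S.~Liu, W.~Xiao, C.~Belta, and M.~Otte, \emph{Exact signed-distance control barrier functions via Minkowski operations for safe navigation among polytopes}, arXiv:2608.02886, 2026.

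\bibitem{chen-gjk} Y.-H. Chen, S.~Liu, W.~Xiao, M.~Otte, and C.~Belta, \emph{GJK-CBF: Control barrier functions for convex rigid body collision avoidance on SE(3)}, arXiv:2610.04910, 2026.

\bibitem{choi} J.~J. Choi, D.~Lee, K.~Sreenath, C.~J. Tomlin, and S.~L. Herbert, \emph{Robust control barrier-value functions for safety-critical control}, in IEEE Conference on Decision and Control, 2021.

\bibitem{dedona} J.~A. De~Don\'a and J.~L\'evine, \emph{On barriers in state and input constrained nonlinear systems}, SIAM J. Control Optim., 51 (2013), pp.~3208--3234.

\bibitem{fraichard} T.~Fraichard and H.~Asama, \emph{Inevitable collision states: A step towards safer robots?}, Advanced Robotics, 18 (2004), pp.~1001--1024.

\bibitem{hajek} O.~H\'ajek, \emph{Pursuit Games}, Academic Press, 1975.

\bibitem{hopf} E.~Hopf, \emph{Generalized solutions of non-linear equations of first order}, J. Math. Mech., 14 (1965), pp.~951--973.

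\bibitem{kirchner} M.~R. Kirchner, R.~Mar, G.~Hewer, J.~Darbon, S.~Osher, and Y.~T. Chow, \emph{Time-optimal collaborative guidance using the generalized Hopf formula}, IEEE Control Syst. Lett., 2 (2018).

\bibitem{isaacs} R.~Isaacs, \emph{Differential Games}, Wiley, 1965.

\bibitem{mitchell} I.~M. Mitchell, \emph{Comparing forward and backward reachability as tools for safety analysis}, in Hybrid Systems: Computation and Control, 2007, pp.~428--443.

\bibitem{mbt} I.~M. Mitchell, A.~M. Bayen, and C.~J. Tomlin, \emph{A time-dependent Hamilton--Jacobi formulation of reachable sets for continuous dynamic games}, IEEE Trans. Automat. Control, 50 (2005), pp.~947--957.

\bibitem{rk} A.~Ramachandiran and R.~K. Kalaimani, \emph{Control-aware separating hyperplanes for control barrier functions in planar navigation}, arXiv:2611.23867, 2026.

\bibitem{rockafellar} R.~T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.

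\bibitem{sanfelice} R.~G. Sanfelice, M.~J. Messina, S.~E. Tuna, and A.~R. Teel, \emph{Robust hybrid controllers for continuous-time systems with applications to obstacle avoidance and regulation to disconnected set of points}, in American Control Conference, 2006.

\bibitem{shi} L.~Shi, H.~Wen, and Q.~Liu, \emph{Escape-aware control barrier functions for quadrotor safety under body-rate limits}, arXiv:2609.17292, 2026.

\bibitem{sion} M.~Sion, \emph{On general minimax theorems}, Pacific J. Math., 8 (1958), pp.~171--176.

\bibitem{tzs} A.~Thirugnanam, J.~Zeng, and K.~Sreenath, \emph{Control barrier functions for collision avoidance between strongly convex regions}, arXiv:2306.13259.

\bibitem{to1} M.~Trende and P.~\"Ogren, \emph{Least restrictive hyperplane control barrier functions}, arXiv:2510.18643, 2025.

\bibitem{to2} M.~Trende and P.~\"Ogren, \emph{Least restrictive halfplane control barrier functions for an autonomous hydrofoil boat with moving obstacles}, arXiv:2611.34463, 2026.

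\bibitem{wang} L.~Wang, A.~D. Ames, and M.~Egerstedt, \emph{Safety barrier certificates for collisions-free multirobot systems}, IEEE Trans. Robotics, 33 (2017), pp.~661--674.

\end{thebibliography}
\end{document}
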